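# A parameter-free primal-dual algorithm and the deterministic complexity of saddle-point problems with general curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex-concave saddle-point problems whose mixed differences are bounded with a constant $L$. The coupling need not be bilinear, and the function need not be smooth. Curvature is described by two profiles $r_x,r_y$, where $r(s)$ bounds the distance from an $s$-optimal response to a best response. A profile may be any positive nondecreasing function with $r(s)/\sqrt s$ nonincreasing. We give a prediction-correction algorithm that is told neither $L$ nor the profiles and needs no initial step sizes. Using function values and exact proximal subproblems, best responses included, it reduces the duality gap from $\Delta$ to $\varepsilon\le\Delta/2$ with

$$O\Big(\log\frac{\Delta}{\varepsilon}+L\int_\varepsilon^\Delta\frac{r_x(s)\,r_y(s)}{s^2}\,ds\Big)$$

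subproblems. For every pair of profiles we prove a matching lower bound for deterministic methods in high dimension, provided $\Delta\ge36\varepsilon$ and $Lr_x(\Delta)r_y(\Delta)\ge\Delta$. In this range, knowing $L$ and both profiles saves at most an absolute constant factor.

**Keywords** Saddle-point problems · Primal-dual · Correction step · Parameter-free methods · Oracle complexity

## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be nonempty closed convex subsets of Euclidean spaces. Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ be continuous, concave in $x$ and convex in $y$. Our subject is the problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\Phi(x,y),\tag{1.1}$$

under the assumption that, for some $L>0$ and all feasible arguments,

$$|\Phi(x,y)-\Phi(x',y)-\Phi(x,y')+\Phi(x',y')|\le L\|x-x'\|\,\|y-y'\|.\tag{1.2}$$

Terms that depend on one variable only cancel in (1.2), so $\Phi$ may be nonsmooth. The model example, from total variation image restoration, is

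$$\Phi(x,y)=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2,\qquad \nu>0,\quad L=\|A\|.\tag{1.3}$$

The usual method for such problems is the following.

**Algorithm 1.1: The primal-dual iteration.** Choose $\tau,\sigma>0$ and $\theta\in\mathbb R$, and repeat

$$\begin{cases}x^{k+1}=\arg\max_{x\in\mathcal X}\{\Phi(x,y^k)-\frac1{2\tau}\|x-x^k\|^2\},\\ \bar x^k=x^{k+1}+\theta(x^{k+1}-x^k),\\ y^{k+1}=\arg\min_{y\in\mathcal Y}\{\Phi(\bar x^k,y)+\frac1{2\sigma}\|y-y^k\|^2\}.\end{cases}\tag{1.4}$$

Zhu and Chan [26] used $\theta=0$. For bilinear coupling, Chambolle and Pock [5] proved convergence when $\theta=1$ and $\tau\sigma L^2<1$, and larger regions were found in [2,23]. He and Yuan [8] appended a correction step, with which $\theta=-1$ admits all positive step sizes. Cai, Han and Xu [3] then kept the quadratic term of (1.3) in the contraction inequality. Their corrected method converges for any real $\theta$ if

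$$\frac{(1+\theta)^2}{4}\cdot\frac{\tau\sigma\|A\|^2}{1+\sigma\nu\lambda_{\min}(B^TB)}<1.\tag{1.5}$$

Curvature therefore permits longer steps. Their argument relies on the form (1.3), and they doubted that it extends to generic problems.

Two questions lie behind conditions such as (1.5). How much speed can curvature provide? And must the curvature be known in order to obtain that speed?

For bilinear coupling the first question has been answered in three cases. The optimal rates after $N$ iterations are $1/N$, $1/N^2$ and linear when neither, one or both of the variables have a strongly convex term [5,15,18,25]. The optimal methods are tuned with $L$, the moduli of convexity and the sizes of the sets. Line searches and local estimates remove the need for $L$ [7,12,14]. However, the accelerated variants in [7,14] still take a modulus as input, and the ratio $\tau/\sigma$ is commonly adjusted by heuristics [1].

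We answer both questions for general curvature. Call $r:(0,\infty)\to(0,\infty)$ a *profile* if $r$ is nondecreasing and $r(s)/\sqrt s$ is nonincreasing. A *best response* to $y$ is a maximizer $\hat x$ of $\Phi(\cdot,y)$, and a best response to $x$ is a minimizer $\hat y$ of $\Phi(x,\cdot)$. We say that (1.1) *has profiles* $r_x,r_y$ if best responses always exist and, for all $x,y$, all best responses and all $s>0$,

$$\begin{aligned}\Phi(\hat x,y)-\Phi(x,y)\le s\ &\Longrightarrow\ \|x-\hat x\|\le r_x(s),\\ \Phi(x,y)-\Phi(x,\hat y)\le s\ &\Longrightarrow\ \|y-\hat y\|\le r_y(s).\end{aligned}\tag{1.6}$$

A set of diameter $D$ gives the profile $r\equiv D$. Strong convexity with modulus $\mu$ gives $\sqrt{2s/\mu}$, and uniform convexity of degree $p\ge2$ gives a multiple of $s^{1/p}$. The minimum of two profiles is again a profile. Put

$$K(s):=\frac{L\,r_x(s)\,r_y(s)}{s}.\tag{1.7}$$

We prove the following, with all subproblems solved exactly.

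- A correction step built from convex combinations works for the generic problem (1.1)–(1.2) with arbitrary positive $\tau,\sigma$. The gap restricted to bounded sets decays as $O(1/N)$, as $O(1/N^2)$ or linearly in the three cases above. The method is not told which case holds (Theorem 3.1).
- If the problem has profiles, the step sizes can also be computed automatically. The duality gap then falls from $\Delta$ to $\varepsilon\le\Delta/2$ within $O\big(\int_\varepsilon^\Delta(1+K(s))\,ds/s\big)$ subproblems, with an absolute constant (Theorem 3.3).
- For every pair of profiles, if $\Delta\ge36\varepsilon$ and $K(\Delta)\ge1$, no deterministic method improves on this bound by more than an absolute factor in high dimension. This holds even if the method knows $L,r_x,r_y$ and the coupling is bilinear (Theorem 4.1).

The three classical bounds are thus values of one integral, and one algorithm attains every value of that integral:

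| $r_x(s)$ | $r_y(s)$ | order of $\int_\varepsilon^\Delta K(s)\,ds/s$ |
|---|---|---|
| $D_x$ | $D_y$ | $LD_xD_y/\varepsilon$ |
| $D_x$ | $\sqrt{2s/\mu_y}$ | $LD_x/\sqrt{\mu_y\varepsilon}$ |
| $\sqrt{2s/\mu_x}$ | $\sqrt{2s/\mu_y}$ | $L\log(\Delta/\varepsilon)/\sqrt{\mu_x\mu_y}$ |
| $\alpha s^{1/p}$ | $\beta s^{1/q}$ | $L\alpha\beta(\varepsilon^{-\delta}-\Delta^{-\delta})/\delta$, where $p,q\ge2$ and $\delta=1-\frac1p-\frac1q>0$ |

Several ingredients come from earlier work. The smoothed gap and its use as a potential are due to Nesterov [16]; see also [22]. For bilinear coupling our basic step is a composite form of dual extrapolation [17]. With entropy terms and infinite step sizes it becomes the predictive update of [4]. Measuring the coupling in the geometry of the objective is in the spirit of [6], and the decay of the gap along continuous best-response dynamics was proved in [9]. The lower bound uses a chain and a resisting oracle, as in [15,18,25].

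Restarting is the standard way to exploit known uniform convexity [11]. General restart schemes for unknown growth pay logarithmic factors [19,20], and parameter-free methods for minimization problems are given in [13,21]. The closest restart scheme is that of Xu, Yan, Lin and Yang [24], which stops each stage by a duality gap test but uses bounds on the domains. Estimating a radius by observed distances appears in [10]. The new points here are the basic step for generic $\Phi$, a rule that learns two unrelated and changing radii without logarithmic loss, and the lower bound for all profiles.

Section 2 introduces the gap functions and a coupling number that generalizes the second factor of (1.5). Section 3 presents the algorithm and the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

Let $\Omega:=\mathcal X\times\mathcal Y$. For $u=(x,y)$ and $v=(v_x,v_y)$ in $\Omega$, define

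$$\Psi(u,v):=\Phi(v_x,y)-\Phi(x,v_y).$$

This function is convex in $u$ and concave in $v$, and $\Psi(v,v)=0$. The duality gap is

$$G(u):=\sup_{v\in\Omega}\Psi(u,v)=P(y)-Q(x),\qquad P(y):=\sup_{\mathcal X}\Phi(\cdot,y),\quad Q(x):=\inf_{\mathcal Y}\Phi(x,\cdot).$$

Fix a center $c=(x_c,y_c)\in\Omega$ and step sizes $\tau,\sigma$. For $\lambda\ge1$ put

$$R(v):=\frac{\|v_x-x_c\|^2}{2\tau}+\frac{\|v_y-y_c\|^2}{2\sigma},\qquad G_\lambda(u):=\max_{v\in\Omega}\Big\{\Psi(u,v)-\frac{R(v)}\lambda\Big\},\tag{2.1}$$

and let $T_\lambda(u)$ be a maximizer. This problem splits as $G_\lambda(u)=P_\lambda(y)-Q_\lambda(x)$, where

$$P_\lambda(y):=\max_{v_x\in\mathcal X}\Big\{\Phi(v_x,y)-\frac{\|v_x-x_c\|^2}{2\lambda\tau}\Big\},\qquad Q_\lambda(x):=\min_{v_y\in\mathcal Y}\Big\{\Phi(x,v_y)+\frac{\|v_y-y_c\|^2}{2\lambda\sigma}\Big\}.$$

These are the two subproblems of (1.4) with $\theta=-1$, step sizes $\lambda\tau,\lambda\sigma$ and proximal center $c$.

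We allow step sizes in $[0,\infty]$. An infinite step size deletes its term from $R$, and is used only when best responses exist. A zero step size deletes its term and fixes the corresponding component of $v$ at the center. A *call* at $u$ consists of solving the two subproblems and evaluating $\Phi(\cdot,y)$ and $\Phi(x,\cdot)$ at their solutions and at the center.

The next quantity is used only in the analysis. For $\tau,\sigma\in(0,\infty]$, the *coupling number* $\kappa(\tau,\sigma)$ is the infimum of all $k\ge0$ for which there are norms $|\cdot|_x$ and $|\cdot|_y$, not necessarily Euclidean, such that:

- the functions $-\Phi(\cdot,y)+\frac1{2\tau}\|\cdot\|^2$ and $\Phi(x,\cdot)+\frac1{2\sigma}\|\cdot\|^2$ are 1-strongly convex for these norms, for all $(x,y)\in\Omega$;
- inequality (1.2) holds for these norms with $k$ in place of $L$.

We set $\kappa(\tau,\sigma)=0$ if one of the step sizes is zero.

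**Lemma 2.1** *The function $\kappa$ is nondecreasing in each argument, and $\kappa(\lambda\tau,\lambda\sigma)\le\lambda\kappa(\tau,\sigma)$ for $\lambda\ge1$. Let $\tau,\sigma$ be finite. If $\Phi$ is $\mu_x$-strongly concave in $x$ and $\mu_y$-strongly convex in $y$, with $\mu_x,\mu_y\ge0$, then*

$$\kappa(\tau,\sigma)^2\le\frac{\tau\sigma L^2}{(1+\tau\mu_x)(1+\sigma\mu_y)}.\tag{2.2}$$

*For the function (1.3) and $\sigma>0$,*

$$\kappa(\tau,\sigma)^2\le\tau\,\|A^T(\sigma^{-1}I+\nu B^TB)^{-1}A\|.\tag{2.3}$$

*Proof* Admissible norms remain admissible when a step size decreases, which gives monotonicity. For convex $h$,

$$h+\frac{\|\cdot\|^2}{2\lambda\tau}=\frac1\lambda\Big(h+\frac{\|\cdot\|^2}{2\tau}\Big)+\Big(1-\frac1\lambda\Big)h.$$

Hence norms admissible for $(\tau,\sigma)$ become admissible for $(\lambda\tau,\lambda\sigma)$ after division by $\sqrt\lambda$, and this multiplies $k$ by $\lambda$. For (2.2) take $|x|_x^2=(\tau^{-1}+\mu_x)\|x\|^2$ and $|y|_y^2=(\sigma^{-1}+\mu_y)\|y\|^2$. For (2.3) take $|x|_x^2=\tau^{-1}\|x\|^2$ and $|y|_y^2=\sigma^{-1}\|y\|^2+\nu\|By\|^2$. □

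With $\mu_x=0$ and $\mu_y=\nu\lambda_{\min}(B^TB)$, the right side of (2.2) is the second factor of (1.5). We shall not require it to be small. Instead, $1+\kappa$ will bound, up to a constant, the number of iterations needed to double the step sizes.

## 3 The algorithm and its convergence

Fix $c,\tau,\sigma$. Given $u\in\Omega$, $\lambda\ge1$ and $t\in(0,1)$, we enlarge the step sizes, predict and correct:

$$\lambda^+=\frac{\lambda}{1-t},\qquad \tilde u=(1-t)u+t\,T_\lambda(u),\qquad u^+=(1-t)u+t\,T_{\lambda^+}(\tilde u).\tag{3.1}$$

**Lemma 3.1** *If $t\le1/(1+\kappa(\lambda^+\tau,\lambda^+\sigma))$, then*

$$\lambda^+G_{\lambda^+}(u^+)\le\lambda G_\lambda(u).\tag{3.2}$$

*Proof* Write $v=T_\lambda(u)$, $\tilde v=T_{\lambda^+}(\tilde u)$ and $v^+=T_{\lambda^+}(u^+)$, and put

$$Z:=\Psi(u^+,v^+)-\Psi(\tilde u,v^+)-\Psi(u^+,\tilde v)+\Psi(\tilde u,\tilde v).$$

Suppose first that $\tau,\sigma>0$. The hypothesis gives $\kappa(\lambda^+\tau,\lambda^+\sigma)^2t^2\le(1-t)^2<1-t$. So there are norms admissible for $(\lambda^+\tau,\lambda^+\sigma)$ whose constant satisfies $k^2t^2\le1-t$. They are also admissible for $(\lambda\tau,\lambda\sigma)$. Let $|v|^2:=|v_x|_x^2+|v_y|_y^2$.

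The number $Z$ is the difference of two mixed differences of $\Phi$, and $u^+-\tilde u=t(\tilde v-v)$. Therefore

$$Z\le k|v^+_x-\tilde v_x|_x\,|y^+-\tilde y|_y+k|x^+-\tilde x|_x\,|v^+_y-\tilde v_y|_y\le kt\,|\tilde v-v|\,|v^+-\tilde v|.\tag{3.3}$$

Since $\tilde v$ maximizes a 1-strongly concave function,

$$\Psi(\tilde u,v^+)-\frac{R(v^+)}{\lambda^+}\le\Psi(\tilde u,\tilde v)-\frac{R(\tilde v)}{\lambda^+}-\frac12|v^+-\tilde v|^2.$$

Adding $\Psi(u^+,v^+)-\Psi(\tilde u,v^+)$ to both sides gives

$$G_{\lambda^+}(u^+)\le\Psi(u^+,\tilde v)-\frac{R(\tilde v)}{\lambda^+}-\frac12|v^+-\tilde v|^2+Z.\tag{3.4}$$

The convexity of $\Psi(\cdot,\tilde v)$, the identity $\Psi(\tilde v,\tilde v)=0$ and the optimality of $v$ give

$$\Psi(u^+,\tilde v)-\frac{R(\tilde v)}{\lambda^+}\le(1-t)\Big(\Psi(u,\tilde v)-\frac{R(\tilde v)}\lambda\Big)\le(1-t)\Big(G_\lambda(u)-\frac12|\tilde v-v|^2\Big).\tag{3.5}$$

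Combining (3.3)–(3.5) with Young's inequality, we obtain

$$G_{\lambda^+}(u^+)\le(1-t)G_\lambda(u)-\frac12(1-t-k^2t^2)|\tilde v-v|^2,$$

which implies (3.2).

If a step size is zero, then $v,\tilde v,v^+$ agree in the corresponding component, so $Z=0$. Inequalities (3.4) and (3.5) hold without their quadratic terms, and (3.2) follows again. □

Inequality (3.2) can be checked without knowing $\kappa$ or the norms that define it. This leads to the following method.

**Algorithm 3.1: Prediction and correction with growing step sizes.** Given $c,\tau,\sigma$, set $u=c$, $\lambda=1$ and $t=1/2$. In each iteration compute (3.1). If (3.2) holds, replace $(u,\lambda)$ by $(u^+,\lambda^+)$. Otherwise keep $(u,\lambda)$ and halve $t$.

After one initial call, each iteration needs two calls. All counts below include the rejected iterations.

**Theorem 3.1** *Suppose that $\kappa(\tau,\sigma)<\infty$. Algorithm 3.1 maintains*

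$$G_\lambda(u)\le G_1(c)/\lambda.\tag{3.6}$$

*For every $\Lambda\ge2$, it reaches $\lambda\ge\Lambda$ after at most*

$$10\int_1^\Lambda\big(1+\kappa(\lambda\tau,\lambda\sigma)\big)\frac{d\lambda}\lambda\tag{3.7}$$

*iterations.*

*Proof* The acceptance test gives (3.6). Write $\kappa_\lambda=\kappa(\lambda\tau,\lambda\sigma)$. Since $\lambda^+\le2\lambda$, Lemmas 2.1 and 3.1 show that a rejection requires $1/t<1+2\kappa_\lambda$. As $\kappa_\lambda$ is nondecreasing, we have $1/t\le2+4\kappa_\lambda$ at all times.

An accepted iteration increases $\log\lambda$ by at least $t$. The integral of $(2+4\kappa_\lambda)/\lambda$ over the corresponding interval is therefore at least 1. So at most

$$1+\int_1^\Lambda(2+4\kappa_\lambda)\frac{d\lambda}{\lambda}$$

iterations are accepted until $\lambda\ge\Lambda$.

The number of rejections is at most $\log_2(1+2\kappa_\Lambda)\le3\kappa_\Lambda$. Because $\kappa_\lambda/\lambda$ is nonincreasing, $\kappa_\Lambda\le2\int_{\Lambda/2}^\Lambda\kappa_\lambda\,d\lambda/\lambda$. Adding the two counts and using $1\le2\log\Lambda$ proves (3.7). □

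For finite positive step sizes, (3.6) means that

$$\Psi(u,v)\le\frac{G_1(c)+R(v)}{\lambda}\qquad\text{for all }v\in\Omega.$$

By (2.2), the count (3.7) is

$$O\Big(\log\Lambda+L\min\Big\{\Lambda\sqrt{\tau\sigma},\ \sqrt{\frac{\Lambda\tau}{\mu_y}},\ \sqrt{\frac{\Lambda\sigma}{\mu_x}},\ \frac{\log\Lambda}{\sqrt{\mu_x\mu_y}}\Big\}\Big),$$

where entries with a zero denominator are omitted. These are the rates $O(1/N)$, $O(1/N^2)$ and linear announced in Section 1. If $\kappa(\infty,\infty)<\infty$, we may also take $\tau=\sigma=\infty$. The method then uses best responses only, and it reduces $G$ by a factor $\Lambda$ within $10(1+\kappa(\infty,\infty))\log\Lambda$ iterations.

It remains to choose $c$, $\tau$ and $\sigma$. From now on we assume that best responses exist. Let $c\in\Omega$ have gap $s=G(c)>0$. For $u=(x,y)$, with best responses $\hat x$ to $y$ and $\hat y$ to $x$, define

$$S_x(u):=\max\{s,\ P(y)-\Phi(x_c,y)\},\qquad S_y(u):=\max\{s,\ \Phi(x,y_c)-Q(x)\},$$

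and

$$\begin{aligned}d_x(u)&:=\max\Big\{\|x-x_c\|,\ \|\hat x-x_c\|\sqrt{s/S_x(u)}\Big\},\\ d_y(u)&:=\max\Big\{\|y-y_c\|,\ \|\hat y-y_c\|\sqrt{s/S_y(u)}\Big\}.\end{aligned}\tag{3.8}$$

One call at $u$ yields $G(u)$, $d_x(u)$ and $d_y(u)$. The square roots discount distances observed at levels above $s$, so that an unsuccessful run cannot make the step sizes too large.

**Algorithm 3.2: The parameter-free method.** Start from any $c\in\Omega$, and repeat the following *stage* while $G(c)>\varepsilon$.

1. Set $s=G(c)$, $\xi=d_x(c)$ and $\eta=d_y(c)$.
2. Run Algorithm 3.1 from $c$ with $\tau=6\xi^2/s$ and $\sigma=6\eta^2/s$ until $\lambda\ge4$. Let $u$ be the result.
3. If $G(u)\le s/2$, replace $c$ by $u$ and end the stage. Otherwise replace $(\xi,\eta)$ by
$$\xi'=\max\{\xi,d_x(u)\},\qquad\eta'=\max\{\eta,d_y(u)\},$$
and return to step 2.

The tolerance $\varepsilon$ serves only for stopping. To analyze a stage, let

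$$\Omega_c:=\{(x,y)\in\Omega:\ P(y_c)-\Phi(x,y_c)\le2s,\ \ \Phi(x_c,y)-Q(x_c)\le2s\}.$$

This is the set of $2s$-optimal responses to $c$, and it contains $c$.

**Lemma 3.2** *Every output $u$ of step 2 lies in $\Omega_c$. If $G(u)>s/2$, then*

$$\xi'\eta'\ge2\xi\eta\qquad\text{and}\qquad L\xi'\eta'\ge s/17.\tag{3.9}$$

*Proof* Since $G_1(c)\le s$ and $\lambda\ge4$, inequality (3.6) gives $G_\lambda(u)\le s/4$. Hence

$$Q(x_c)\le\Phi(x_c,y)\le P_\lambda(y)\le Q_\lambda(x)+\frac s4\le\Phi(x,y_c)+\frac s4\le P(y_c)+\frac s4.\tag{3.10}$$

The two ends of this chain differ by $5s/4$. It follows that $u\in\Omega_c$, and that both $P_\lambda(y)-\Phi(x_c,y)$ and $\Phi(x,y_c)-Q_\lambda(x)$ are at most $5s/4$.

Now let $G(u)>s/2$. Then

$$[P(y)-P_\lambda(y)]+[Q_\lambda(x)-Q(x)]=G(u)-G_\lambda(u)>s/4.$$

By symmetry between the two variables, we may assume that $e:=P(y)-P_\lambda(y)>s/8$. Then $S_x(u)\le e+5s/4\le11e$, and (3.8) yields

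$$\|\hat x-x_c\|\le\xi'\sqrt{11e/s}.\tag{3.11}$$

If $\xi>0$, using $\hat x$ as a trial point for $P_\lambda(y)$ gives

$$e\le\frac{\|\hat x-x_c\|^2}{2\lambda\tau}\le\frac{s\,\|\hat x-x_c\|^2}{48\,\xi^2}\le\frac{11\,\xi'^2}{48\,\xi^2}\,e.$$

Thus $\xi'\ge2\xi$, which also holds when $\xi=0$. Since $\eta'\ge\eta$, the first inequality of (3.9) follows.

For the second, let $\hat x_0$ be the best response to $y_c$ used in step 1. We have $S_x(c)=s$, so $\|\hat x_0-x_c\|=d_x(c)\le\xi$. Using $\hat x_0$ as a trial point gives $P_\lambda(y)\ge\Phi(\hat x_0,y)-s/48$. This is valid for $\xi=0$ too, because then $\hat x_0=x_c$. Since $\Phi(\hat x,y_c)\le\Phi(\hat x_0,y_c)$, assumption (1.2) implies

$$e\le\Phi(\hat x,y)-\Phi(\hat x_0,y)+\frac s{48}\le L\|\hat x-\hat x_0\|\,\|y-y_c\|+\frac e6.$$

Here $\|y-y_c\|\le\eta'$. From (3.11), $\xi\le\xi'/2$ and $11e>s$, we also get $\|\hat x-\hat x_0\|\le\frac32\xi'\sqrt{11e/s}$. Consequently

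$$L\xi'\eta'\ge\frac59\sqrt{\frac{es}{11}}\ge\frac{5s}{9\sqrt{88}}\ge\frac s{17}.\qquad\square$$

The second inequality of (3.9) is what prevents a logarithmic loss. However small the first estimates are, one failure lifts their product to at least $s/(17L)$.

Let $\rho_x$ and $\rho_y$ be the suprema of $d_x$ and $d_y$ over $\Omega_c$ and over all choices of best responses. These radii depend only on the problem and on $c$. Put $K_c:=L\rho_x\rho_y/s$. From here on, all implied constants are absolute.

**Theorem 3.2** *Suppose that best responses exist and that $\rho_x,\rho_y<\infty$. Then the stage starting at $c$ ends after $O(1+K_c)$ calls. Its number of calls is also*

$$O\Big(\big(1+\kappa(\rho_x^2/s,\ \rho_y^2/s)\big)\log(2+K_c)\Big).\tag{3.12}$$

*Proof* Let $\xi_j,\eta_j$ be the estimates in the $j$th execution of step 2, and put $a_j=L\xi_j\eta_j/s$. By Lemma 3.2 we have $\xi_j\le\rho_x$ and $\eta_j\le\rho_y$, so $a_j\le K_c$. Each failure gives $a_{j+1}\ge\max\{2a_j,1/17\}$. Hence there are $O(\log(2+K_c))$ executions, and $\sum_ja_j\le2K_c$.

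By Theorem 3.1 with $\Lambda=4$ and Lemma 2.1, the $j$th execution costs $O(1+\kappa(\xi_j^2/s,\eta_j^2/s))$ calls. This coupling number is at most $a_j$ by (2.2), and at most $\kappa(\rho_x^2/s,\rho_y^2/s)$ by monotonicity. Summing over $j$ gives the two bounds. □

We can now prove the main upper bound. By the definition of a profile,

$$K(s)\text{ is nonincreasing}\qquad\text{and}\qquad sK(s)\text{ is nondecreasing}.\tag{3.13}$$

**Theorem 3.3** *Suppose that (1.2) holds and that the problem has profiles $r_x,r_y$. Let the starting point have gap at most $\Delta$, and let $0<\varepsilon\le\Delta/2$. Then Algorithm 3.2 finds a point with gap at most $\varepsilon$ within*

$$O\Big(\int_\varepsilon^\Delta\big(1+K(s)\big)\frac{ds}s\Big)=O\Big(\log\frac\Delta\varepsilon+L\int_\varepsilon^\Delta\frac{r_x(s)r_y(s)}{s^2}\,ds\Big)\tag{3.14}$$

*calls.*

*Proof* Consider a stage with gap $s$, and let $u\in\Omega_c$. Comparing $x$ and $x_c$ with a best response to $y_c$, we get from (1.6)

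$$\|x-x_c\|\le r_x(2s)+r_x(s)\le(1+\sqrt2)\,r_x(s).$$

With $S=S_x(u)\ge s$, condition (1.6) also gives

$$\|\hat x-x_c\|\sqrt{s/S}\le r_x(S)\sqrt{s/S}\le r_x(s).$$

Thus $\rho_x\le(1+\sqrt2)r_x(s)$, and likewise for $\rho_y$. So $K_c\le6K(s)$, and the stage costs $O(1+K(s))$ calls.

Number the stages backwards, giving the last one the index $0$. Stage $i$ starts with a gap in $(2^i\varepsilon,\Delta]$, so it costs $O(1+K(2^i\varepsilon))$ calls. For $i\ge1$ this is bounded by a constant times the integral of $(1+K(s))/s$ over $[2^{i-1}\varepsilon,2^i\varepsilon]$. For $i=0$ we use $K(\varepsilon)\le2K(2\varepsilon)$ and the interval $[\varepsilon,2\varepsilon]$. Summation gives (3.14). □

If $(x^*,y^*)$ is a saddle point, (1.6) shows that the output also satisfies $\|x-x^*\|\le r_x(\varepsilon)$ and $\|y-y^*\|\le r_y(\varepsilon)$. The same algorithm exploits two further kinds of curvature that global profiles do not record.

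**Corollary 3.1** *Let $\mathcal X,\mathcal Y$ be compact, with diameters $D_x,D_y>0$.*

*(a) Suppose that $\Phi$ is $\mu_x$-strongly concave and $\mu_y$-strongly convex, with $\mu_x,\mu_y>0$, in some neighborhood of a saddle point $u^*$. Then every stage with a sufficiently small gap costs $O(1+L/\sqrt{\mu_x\mu_y})$ calls.*

*(b) For the function (1.3), let $\chi:=\|A^T(\nu B^TB+\varepsilon D_y^{-2}I)^{-1}A\|$. Then Algorithm 3.2 reduces the gap from $\Delta$ to $\varepsilon\le\Delta/2$ within*

$$O\Big(\Big(\log\frac\Delta\varepsilon+D_x\sqrt{\frac\chi\varepsilon}\Big)\log\Big(2+\frac{LD_xD_y}\varepsilon\Big)\Big)$$

*calls.*

*Proof* (a) The points $x^*$ and $y^*$ are the unique best responses to each other. Hence the continuous nonnegative function $\Psi(\cdot,u^*)$, which is at most $G$, vanishes only at $u^*$. By compactness, $c\to u^*$ as $G(c)\to0$. By compactness and continuity, the points of $\Omega_c$ and their best responses then tend to $u^*$ uniformly. For small gaps, all points in the first paragraph of the proof of Theorem 3.3 lie in the given neighborhood. That paragraph then applies with the profiles $\sqrt{2s/\mu_x}$ and $\sqrt{2s/\mu_y}$.

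(b) We have $\rho_x\le D_x$ and $\rho_y\le D_y$. For $s\ge\varepsilon$, Lemma 2.1 gives

$$\kappa(\rho_x^2/s,\rho_y^2/s)\le\kappa(D_x^2/s,D_y^2/\varepsilon)\le D_x\sqrt{\chi/s}.$$

Sum (3.12) over the stages. □

For example, if $A=B^TC$, then $\chi\le\|C\|^2/\nu$. The complexity is then of order $\varepsilon^{-1/2}$ up to a logarithm, even when $\lambda_{\min}(B^TB)=0$ and (1.5) shows no gain.

## 4 A lower bound

For the lower bound we strengthen the oracle. A call at $(x,y)$ now reveals the entire functions $\Phi(\cdot,y)$ and $\Phi(x,\cdot)$. This covers values, gradients, best responses and proximal subproblems with any centers and step sizes.

**Theorem 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $L>0$, let $r_x,r_y$ be profiles, and suppose that $\Delta\ge36\varepsilon>0$ and $K(\Delta)\ge1$. Then there is a family of quadratic problems with bilinear coupling, on a common pair of ellipsoids of sufficiently high dimension, such that:*

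- *every member satisfies (1.2), has profiles $r_x,r_y$, and has $G(0)\le\Delta$;*
- *any deterministic method that returns a point with gap at most $\varepsilon$ for every member makes at least $c_0\int_\varepsilon^\Delta(1+K(s))\,ds/s$ calls on some member.*

*Proof* We prescribe a solution whose mass is spread over many scales, and then build a chain that has this solution.

*Step 1: the scales.* Let $M=10^5$ and $s_1=\Delta$. Writing $K_j=K(s_j)$, define

$$\gamma_1=\max\{1,M/K_1\},\qquad\gamma_j=M/K_j\quad(j\ge2),\qquad s_{j+1}=s_j(1+\gamma_j)^{-3/2}.$$

By (3.13), $K_j\ge1$, $\gamma_j\le M$ and $K_{j+1}\le(1+M)^{3/2}K_j$. While $s_j>6\varepsilon$ we have $\gamma_j\ge M/K(6\varepsilon)$. So there is a last index $n$ with $s_n>6\varepsilon$.

Whenever $\gamma_j=M/K_j$, property (3.13) gives

$$\int_{s_{j+1}}^{s_j}K(s)\frac{ds}s\le K_j\big((1+\gamma_j)^{3/2}-1\big)\le\frac32M\sqrt{1+M}.$$

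The only possible exception is $j=1$ with $\gamma_1=1$, and in that case $s_2>\Delta/3$. Therefore $\int_{6\varepsilon}^{\Delta/3}K(s)\,ds/s=O(n)$.

Since $\Delta/3\ge12\varepsilon$, this integral is at least $K(12\varepsilon)\log2$. The intervals $[\varepsilon,6\varepsilon]$ and $[\Delta/3,\Delta]$ together contribute at most $K(\varepsilon)\log18\le12K(12\varepsilon)\log18$. As $K\ge1$ on $[\varepsilon,\Delta]$, there is an absolute $c_0>0$ with

$$n\ge c_0\int_\varepsilon^\Delta(1+K(s))\frac{ds}s.\tag{4.1}$$

*Step 2: the problems.* Put $E_j=2\varepsilon(s_j/(6\varepsilon))^{2/3}$, so that $E_{j+1}=E_j/(1+\gamma_j)$ and $E_n>2\varepsilon$. Define positive numbers by

$$w_0=1,\qquad w_j^2=E_j-E_{j+1}\ \ (1\le j<n),\qquad w_n^2=E_n,\qquad k_j=\frac{E_{j+1}}{w_jw_{j+1}}\ \ (0\le j<n).$$

Let $\ell_j=r_y(s_j)/\sqrt{6s_j}$ for odd $j$ and $\ell_j=r_x(s_j)/\sqrt{6s_j}$ for even $j$. We parametrize the variables by blocks $z_1,\dots,z_n\in\mathbb R^{n+1}$:

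$$y=(\ell_jz_j)_{j\text{ odd}},\qquad x=(\ell_jz_j)_{j\text{ even}}.$$

The set $\mathcal Y$ is given by $\sum_{j\text{ odd}}\|z_j\|^2/s_j\le1$, and $\mathcal X$ by the same inequality over even $j$. If $n=1$, then $\mathcal X$ is a point.

The family is indexed by unit vectors $h_1,\dots,h_n\in\mathbb R^{n+1}$. With $\zeta_0=1$ and $\zeta_j=\langle h_j,z_j\rangle$, let

$$\Phi(x,y)=\sum_{j=1}^n(-1)^{j+1}\Big(\frac12\|z_j\|^2-k_{j-1}\zeta_{j-1}\zeta_j\Big).\tag{4.2}$$

This function is convex in $y$ and concave in $x$, and its coupling is bilinear.

*Step 3: the profiles.* Suppose that $\Phi(x,y)-\Phi(x,\hat y)\le s$, and let $\delta_j$ be the differences between the $z$-blocks of $y$ and $\hat y$. Strong convexity in these coordinates gives $\sum\|\delta_j\|^2\le2s$. The constraint gives $\sum\|\delta_j\|^2/s_j\le4$. The two monotonicity properties of a profile imply

$$6\ell_j^2=\frac{r_y(s_j)^2}{s_j}\le r_y(s)^2\Big(\frac1s+\frac1{s_j}\Big).$$

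Hence $\|y-\hat y\|^2=\sum\ell_j^2\|\delta_j\|^2\le r_y(s)^2$. The same argument applies to $x$, which proves (1.6).

*Step 4: the coupling.* For $1\le j<n$ we have $w_j^2=\gamma_jE_{j+1}$ and $w_{j+1}^2\ge E_{j+1}\gamma_{j+1}/(1+\gamma_{j+1})$. Thus

$$k_j^2\le\frac1{\gamma_j}\Big(1+\frac1{\gamma_{j+1}}\Big)\le K_j^2\Big(\frac1M+\frac{(1+M)^{3/2}}{M^2}\Big)\le\frac{K_j^2}{144}.$$

Since $s_{j+1}\le s_j$, we also have $\ell_j\ell_{j+1}\ge r_x(s_j)r_y(s_j)/(6s_j)=K_j/(6L)$.

In the orthonormal directions given by the $h_j$, the coupling matrix is bidiagonal, and it vanishes on their orthogonal complement. Its entries have modulus $k_j/(\ell_j\ell_{j+1})\le L/2$. So its norm is at most $L$, which proves (1.2).

*Step 5: the gap.* The gradient of (4.2) in $z_j$ is

$$(-1)^{j+1}\big[z_j-(k_{j-1}\zeta_{j-1}-k_j\zeta_{j+1})h_j\big],$$

where the term with $k_j$ is absent for $j=n$. It vanishes at $z_j^*=w_jh_j$, because $k_{j-1}w_{j-1}=E_j/w_j$ and, for $j<n$, $k_jw_{j+1}=E_{j+1}/w_j$. The corresponding point $u^*$ is feasible, since

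$$\sum_{j=1}^n\frac{w_j^2}{s_j}=\frac{\sqrt{2\varepsilon}}3\sum_{j=1}^n\frac{w_j^2}{E_j^{3/2}}\le\frac{\sqrt{2\varepsilon}}3\Big(\int_{E_n}^\infty\frac{dE}{E^{3/2}}+\frac1{\sqrt{E_n}}\Big)=\sqrt{\frac{2\varepsilon}{E_n}}<1.$$

Hence $G(u)\ge\Psi(u,u^*)=\frac12\sum_j\|z_j-w_jh_j\|^2$. In particular,

$$\zeta_n=0\quad\Longrightarrow\quad G(u)\ge E_n/2>\varepsilon.\tag{4.3}$$

At the origin, $P(0)=0$ and $Q(0)\ge-k_0^2/2$. Since $\gamma_1\ge1$, we have $w_1^2\ge E_1/2$. Therefore $G(0)\le E_1^2/(2w_1^2)\le E_1\le\Delta$.

*Step 6: the resisting oracle.* Suppose that a deterministic method makes fewer than $n$ calls on every member. Adding idle calls, we may assume that it queries $u^1,\dots,u^{n-1}$ and returns $u^n$. When $u^j$ is presented, choose $h_j$ orthogonal to the $j$th blocks of $u^1,\dots,u^j$. This is possible in $\mathbb R^{n+1}$.

For the member finally obtained, $\zeta_i$ vanishes at $u^j$ for all $i\ge j$. Each product $\zeta_{i-1}\zeta_i$ with $i>j$ contains one factor from $x$ and one from $y$. It therefore vanishes identically in both $\Phi(\cdot,y^j)$ and $\Phi(x^j,\cdot)$. So the $j$th answer depends only on $h_1,\dots,h_j$, and the construction is consistent.

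The output has $\zeta_n=0$, and by (4.3) its gap exceeds $\varepsilon$. At least $n$ calls are thus necessary, and (4.1) completes the proof. □

The condition $K(\Delta)\ge1$ affects only the logarithmic term. If $K(36\varepsilon)\ge1>K(\Delta)$, the continuity of $K$ gives $\Delta'\in[36\varepsilon,\Delta)$ with $K(\Delta')=1$. Theorem 4.1 applies with $\Delta'$, and the remaining part of (3.14) is $O(\log(\Delta/\Delta'))$. If $K(36\varepsilon)<1$, then (3.13) shows that all of (3.14) is $O(\log(\Delta/\varepsilon))$.

## 5 Conclusion

The gain from curvature found in [3] for a quadratic data term is available for generic saddle-point problems satisfying (1.2). Its worst-case value is given by the integral (3.14). One algorithm attains this bound for all profiles without being given any of them. Under the conditions of Theorem 4.1, a deterministic method that knows the profiles can save at most an absolute factor.

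The results count exact subproblems, and Algorithm 3.2 also needs best responses. No numerical experiments are reported. The analysis does not cover error bounds created by the coupling itself, such as those of linear programming. Whether the lower bound holds for randomized methods and all profiles is left open.
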